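# On the Rate of Convergence of the Proximal Point Algorithm and Douglas-Rachford Splitting in Finite Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper shows how the dimension of the space limits slow convergence of the proximal point algorithm. We consider any maximal monotone operator on $\mathbb R^d$ that has a zero, with exact resolvents, a fixed stepsize, and relaxation factors bounded away from 0 and 2. The residual vectors then have finite total variation, at most a constant times $\sqrt{d\ln(3d)}$ times the initial distance to a zero. This fails in Hilbert space. Our main result concerns the infimum $p_d$ of the exponents $p$ for which, with a constant relaxation factor, the residual can stay above a multiple of $k^{-p}$ at every iteration $k$. For every odd $d=2m+1\ge9$, we prove that $p_d$ is the root in $(0,1)$ of

$$2^{m-1}(m-1)^{m-1}p^m=m^m(1-p).$$

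Consequently $p_d=\frac12+(\ln(ed/2)+o(1))/d$ as $d\to\infty$. By way of the splitting operator, the same results hold for Douglas-Rachford splitting. For the alternating direction method of multipliers on convex programs with $d$ coupling constraints and a Kuhn-Tucker pair, the corresponding exponent is $\frac12+\Theta(\ln d/d)$.

**Key Words:** Monotone Operators, Proximal Point Algorithm, Alternating Direction Methods, Rates of Convergence

## 1. Introduction

The *proximal point algorithm* (Rockafellar 1976) finds a zero of a maximal monotone operator $T$ by iterating its resolvent. Eckstein and Bertsekas (1989) showed that the Douglas-Rachford method of Lions and Mercier (1979) is this algorithm applied to a *splitting operator*. The same is therefore true of the alternating direction method of multipliers (Gabay 1983). Since the splitting operator need not be a subdifferential, rates for these methods depend on the theory for general monotone operators.

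Progress is measured by the *residual* $r_k$, the distance from the $k$th iterate to its image under the resolvent. If $T$ has a zero, the residuals are nonincreasing and square-summable, so $r_k=o(k^{-1/2})$ (Brézis and Lions 1978, Davis and Yin 2016). This rate is known to be optimal in two senses. The works just cited give infinite-dimensional examples showing that the exponent cannot be raised. Gu and Yang (2020) found the exact worst case at a prescribed iteration $k$; it occurs in the plane, for an operator that depends on $k$.

Neither result tells us how slowly the method can converge on *one fixed problem in finitely many variables*. Better rates are known on the line (Davis and Yin 2016), and under error bounds or related regularity conditions (for example, Borwein, Li and Tam 2017; Ding, Lu and Yang 2026). When $T$ is a subdifferential on $\mathbb R^d$, the unrelaxed proximal sequence has finite length (Daniilidis et al. 2015, following Manselli and Pucci 1991). We know of no comparable theory for general monotone operators on $\mathbb R^d$.

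We develop such a theory here, assuming of $T$ only that it has a zero. For $m\ge3$, let $\alpha_m$ be the root in $(0,1)$ of

$$2^{m-1}(m-1)^{m-1}p^m=m^m(1-p).\tag{1}$$

If $d\le2m+1$ and $p<\alpha_m$, we show that the residual falls below $k^{-p}$ infinitely often, with a bound on the waiting time that is uniform over all problems with initial distance at most 1. Conversely, if $m\ge4$ and $\alpha_m<p<1$, we construct an operator on $\mathbb R^{2m+1}$ whose residual is of exact order $k^{-p}$. Some of the resulting critical exponents are:

| $d$ | 9 | 11 | 21 | 101 |
|---|---|---|---|---|
| $p_d$ (rounded) | 0.743 | 0.729 | 0.665 | 0.550 |

The words "infinitely often" cannot be replaced by "eventually", even in $\mathbb R^3$. In even dimensions and in dimensions below 9, we obtain bounds on $p_d$ but not its exact value. We also prove that the residual vectors have finite total variation, with a bound whose dependence on $d$ is optimal up to a factor of order $\sqrt{\ln d}$.

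The mechanism is as follows. A bounded sequence with steps much longer than $1/k$ must keep turning. The algorithm damps a rotation of frequency $\omega$ in about $\omega^{-2}$ steps, so slow convergence needs a supply of ever slower rotations. Monotonicity forces rotations of different frequencies into nearly orthogonal planes, unless the later one has a much smaller radius. Equation (1) describes the best way of recycling $m$ planes.

Section 2 collects the facts we need about monotone operators. Section 3 assigns frequencies to a proximal point sequence and relates them to the dimension. Section 4 derives the convergence rates, and Section 5 constructs the matching examples. Section 6 treats Douglas-Rachford splitting and the alternating direction method of multipliers.

## 2. Monotone Operators and Proximal Point Sequences

We identify an operator $T$ on $\mathbb R^d$ with its graph. It is *monotone* if $\langle x-x',y-y'\rangle\ge0$ for all $(x,y),(x',y')\in T$. Every monotone operator is contained in a *maximal* one, and maximal monotone operators have closed graphs. For maximal $T$, each $z$ has exactly one representation $z=x+y$ with $(x,y)\in T$ (Minty 1962). The *resolvent* is $J_T(z)=x$. The map $Q=I-J_T$ is firmly nonexpansive:

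$$\langle Qz-Qz',z-z'\rangle\ge\|Qz-Qz'\|^2.\tag{2}$$

Fix $\Delta\in(0,1]$. By a *proximal point sequence* we mean a sequence

$$z^{k+1}=z^k-\rho_kq^k,\qquad q^k=z^k-J_T(z^k),\qquad \Delta\le\rho_k\le2-\Delta,$$

where $T$ is maximal monotone and has a zero. Any fixed stepsize may be absorbed into $T$. We write $r_k=\|q^k\|$ and $D=\operatorname{dist}(z^0,\operatorname{zer}T)$.

The sequence is *normalized* if $0\in T(0)$ and $\|z^0\|\le1$. When $D>0$, this is achieved by a translation and a scaling that divides all residuals by $D$. Through Section 4, $C$ denotes a positive constant that depends only on $\Delta$ and may change from line to line.

The first lemma is standard.

**Lemma 1.** For a normalized sequence, let $a_k=\langle q^k,z^k\rangle$. Then $\|z^k\|\le1$, the residuals are nonincreasing and at most 1, and

$$r_k^2\le a_k,\qquad \sum_{k\ge0}a_k\le C,\qquad \sum_{l\ge k}\|q^{l+1}-q^l\|^2\le Cr_k^2 .$$

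**Proof.** Applying (2) to $z^k$ and $0$ gives $r_k^2\le a_k$. Hence $r_k\le\|z^k\|$ and

$$\|z^{k+1}\|^2\le\|z^k\|^2-\rho_k(2-\rho_k)a_k.$$

Applying (2) to $z^{k+1}$ and $z^k$ gives

$$r_{k+1}^2\le r_k^2-(2/\rho_k-1)\|q^{k+1}-q^k\|^2.$$

Summing these inequalities proves the claims. ■

To construct examples, we will prescribe the iterates and obtain the operator by extension. This device goes back at least to Genel and Lindenstrauss (1975); see also Ryu et al. (2020) and Bauschke and Tung (2026).

**Lemma 2.** Let $\rho\in(0,2)$, let $z^k\to0$ in $\mathbb R^d$, and put $s^k=z^k-z^{k+1}$. Suppose that

$$\Phi(k,l):=\langle s^k-s^l,z^k-z^l\rangle-\rho^{-1}\|s^k-s^l\|^2\ge0\qquad\forall\,k<l.$$

Then $\{z^k\}$ is a proximal point sequence with $\rho_k\equiv\rho$, for an operator with $0\in T(0)$.

**Proof.** Put $q^k=s^k/\rho$. The hypothesis says that the pairs $(z^k-q^k,q^k)$ form a monotone set. Any maximal monotone extension $T$ has $J_T(z^k)=z^k-q^k$. Being closed, it contains $(0,0)$. ■

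## 3. Frequencies of a Proximal Point Sequence

Throughout this section the sequence is normalized. It is convenient to work in continuous time. Let $t_k=\sum_{i<k}\rho_i$, so that $\Delta k\le t_k\le2k$. For $t_k\le t<t_{k+1}$, set

$$z(t)=z^k-(t-t_k)q^k,\qquad q(t)=q^k,\qquad r(t)=r_k,\qquad a(t)=a_k.$$

Then $z'=-q$ almost everywhere. By Lemma 1,

$$\|z(t)\|\le1,\qquad\int_0^\infty a\le C,\qquad r(t)\le Ct^{-1/2}.$$

If $q$ were a skew-symmetric linear function of $z$, the quantity

$$\beta(s,t)=\langle q(s),z(t)\rangle+\langle z(s),q(t)\rangle$$

would vanish. We first show that it is always small on average. This is a quantitative relative of the fact that contraction semigroups act isometrically on their limit sets (Dafermos and Slemrod 1973).

**Lemma 3.** For any bounded intervals $I,I'\subset[0,\infty)$,

$$\int_I\int_{I'}|\beta(s,t)|\,dt\,ds\le C(|I|+|I'|).$$

**Proof.** Monotonicity of $Q$ gives $\langle q^k,z^l\rangle+\langle z^k,q^l\rangle\le a_k+a_l$. Replacing $z^k,z^l$ by the interpolated points changes the left side by at most $4r_kr_l\le2(a_k+a_l)$. Thus $\beta\le3(a(s)+a(t))$, and so

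$$|\beta|\le6(a(s)+a(t))-\beta .$$

The first term on the right has integral at most $C(|I|+|I'|)$. The integral of $q$ over any bounded interval has norm at most 2, so $|\iint\beta|\le2(|I|+|I'|)$. ■

Given $\Lambda>1$, call a number $K>0$ a *$\Lambda$-regular scale* if

$$r(K)\le\Lambda\,r(3K),\qquad r(3K)\ge\max\{\Lambda^3K^{-1},\,e^{-\Lambda}K^{-1/2}\}.\tag{3}$$

We will attach a frequency to each such scale by the usual dyadic decomposition of the Fourier transform $\hat f(\theta)=\int f(t)e^{-i\theta t}dt$.

Fix a Schwartz function $\psi$ such that $\hat\psi$ is supported in $[\frac12,4]$ and equals 1 on $[1,2]$. Put $\psi_\omega(t)=\omega\psi(\omega t)$. Let

$$h_K(t)=\max\{0,\,1-|t-2K|/K\}.$$

We regard $h_Kz$ as a function on $\mathbb R$ supported in $[K,3K]$.

**Lemma 4.** There is $\Lambda_0$, depending only on $\Delta$, with the following property. If $\Lambda\ge\Lambda_0$ and $K$ is $\Lambda$-regular, there is a number $\omega=\omega(K)$ with

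$$r(3K)/16\le\omega\le\Lambda^2K^{-1/2}\tag{4}$$

such that the function $X=\psi_\omega*(h_Kz):\mathbb R\to\mathbb C^d$ satisfies

$$\|X'\|_2^2\ge\frac{K\,r(3K)^2}{C\Lambda},\qquad \|X'\|_\infty\le C\Lambda\,r(3K),\qquad\|X\|_\infty\le\frac{C\Lambda\,r(3K)}{\omega}.\tag{5}$$

**Proof.** Write $h=h_K$, $\bar r=r(3K)$, $\theta_1=\Lambda^2K^{-1/2}$, and

$$v=(hz)'=-hq+h'z.$$

Since $\Lambda^3/K\le\bar r\le CK^{-1/2}$, we have $\theta_1\le1$ and $K\ge1$ if $\Lambda_0$ is large. As $\|h\|_2^2=2K/3$ and $\|h'\|_2^2=2/K$, condition (3) gives

$$\|v\|_2\ge\tfrac12\bar r\sqrt K,\qquad\|v\|_\infty\le2\Lambda\bar r.$$

By Plancherel's theorem, the part of $v$ with frequencies $|\theta|\le\bar r/8$ has $L^2$ norm at most $(\bar r/8)\|hz\|_2\le\frac18\bar r\sqrt K$.

For the high frequencies, let $\tilde q$ be the piecewise linear function with $\tilde q(t_k)=q^k$. On $[K,\infty)$ we have $\|\tilde q(t)\|\le r(K)$. By Lemma 1, both $\tilde q'$ and $q-\tilde q$ have $L^2$ norm at most $Cr(K)$ there. The part of $v$ with frequencies $|\theta|\ge\theta_1$ therefore has norm at most

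$$\frac{\|(h\tilde q)'\|_2}{\theta_1}+\|v+h\tilde q\|_2\le\frac{Cr(K)}{\theta_1}+\sqrt{\frac2K}\le\frac{C\bar r\sqrt K}{\Lambda}\le\tfrac18\bar r\sqrt K,$$

again for large $\Lambda_0$.

The remaining part has norm at least $\frac14\bar r\sqrt K$. Since $v$ is real, half of its squared norm lies at positive frequencies. By (3), the range $[\bar r/8,\theta_1]$ is covered by at most $C\Lambda$ intervals $[\omega,2\omega]$ with $\omega$ satisfying (4). Choose one that carries the largest share. Since $X'=\psi_\omega*v$, the first two bounds in (5) follow.

Finally, $\hat\psi$ vanishes near 0, so $\psi=\Psi'$ for a Schwartz function $\Psi$. Then $X=\omega^{-1}\Psi_\omega*v$, which gives the third bound. ■

Call two frequencies *separated* if one is at least 16 times the other. The next theorem is the only place where the dimension enters our upper bounds.

**Theorem 1.** Let $\Lambda\ge\Lambda_0$ and $n>d/2$. Let $K_1\le\dots\le K_n$ be $\Lambda$-regular scales of a normalized sequence in $\mathbb R^d$, with pairwise separated frequencies. Then for some $i\le j$,

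$$K_i\,r(3K_i)\,r(3K_j)\le Cd^2\Lambda^4\,\omega(K_j).\tag{6}$$

**Proof.** Write $\bar r_i=r(3K_i)$, $h_i=h_{K_i}$ and $\omega_i=\omega(K_i)$, and let $X_i$ be the function in Lemma 4. Define

$$G_i=\|X_i'\|_2^{-2}\int X_i'(t)X_i'(t)^*\,dt.$$

These matrices and their entrywise conjugates $\bar G_i$ are positive semidefinite with trace 1. We will estimate their mutual inner products.

Fix $i\le j$, and let $\omega=\min\{\omega_i,\omega_j\}$. Consider

$$b(s,t)=(\partial_s+\partial_t)\big[h_i(s)h_j(t)\langle z(s),z(t)\rangle\big].$$

Then

$$|b(s,t)|\le h_i(s)h_j(t)|\beta(s,t)|+|h_i'(s)|h_j(t)+h_i(s)|h_j'(t)|,$$

so Lemma 3 gives $\|b\|_1\le CK_j$.

Let $Y$ be either $X_j$ or, provided $i\ne j$, its conjugate $\bar X_j$. Put

$$F(s,t)=X_i(s)^{\mathsf T}Y(t),\qquad B=(\partial_s+\partial_t)F.$$

The function $B$ is the convolution of $b$ with $\psi_{\omega_i}\otimes\psi_{\omega_j}$ or with $\psi_{\omega_i}\otimes\bar\psi_{\omega_j}$. Hence $\|B\|_1\le CK_j$. By (5), we also have $\|B\|_\infty\le C\Lambda^2\bar r_i\bar r_j/\omega$.

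On the support of $\hat F(\theta,\theta')$,

$$|\theta\theta'|\le8\omega\,|\theta+\theta'|.$$

Indeed, the smaller of $|\theta|,|\theta'|$ is at most $4\omega$. For $Y=X_j$ the two frequencies have the same sign. For $Y=\bar X_j$, separation makes one at least twice the other in absolute value. Plancherel's theorem now gives

$$\iint|X_i'(s)^{\mathsf T}Y'(t)|^2\,ds\,dt=\|\partial_s\partial_tF\|_2^2\le64\,\omega^2\|B\|_1\|B\|_\infty\le C\Lambda^2K_j\bar r_i\bar r_j\,\omega .$$

Divided by $\|X_i'\|_2^2\|X_j'\|_2^2$, the left side is $\operatorname{tr}(G_i\bar G_j)$ when $Y=X_j$, and $\operatorname{tr}(G_iG_j)$ when $Y=\bar X_j$. By (5), the product of any two different members of the list $G_1,\bar G_1,\dots,G_n,\bar G_n$ therefore has trace at most

$$\varepsilon=C\Lambda^4\max_{i\le j}\frac{\omega_j}{K_i\bar r_i\bar r_j}.$$

Let $G$ be the sum of these $2n$ matrices. Then

$$4n^2=(\operatorname{tr}G)^2\le d\operatorname{tr}(G^2)\le d(2n+4n^2\varepsilon).$$

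Since $2n\ge d+1$, it follows that $\varepsilon\ge1/(d(d+1))$. This is (6). ■

## 4. Convergence Rates in Finite Dimensions

We first show that a single problem can come close to the worst-case rate on only a few scales.

**Theorem 2.** Consider a proximal point sequence in $\mathbb R^d$ with $D>0$. For each $\eta\in(0,1]$, there are at most $Cd\ln(2/\eta)$ integers $j\ge0$ with $r_{2^j}\ge\eta D\,2^{-j/2}$. Furthermore,

$$\sum_{k\ge1}\frac{r_k}{\sqrt k}+\sum_{k\ge0}\|q^{k+1}-q^k\|\le CD\sqrt{d\ln(3d)}.\tag{7}$$

**Proof.** Normalize the sequence so that $D=1$. Put $R_j=2^{j/2}r_{2^j}$, and let $N(\eta)$ be the number of indices $j$ with $R_j\ge\eta$. To each such index associate the scale $K=t_{2^j}/3$, which is comparable to $2^j$.

Take $\Lambda=C_1/\eta$, where $C_1\ge\Lambda_0$ is sufficiently large in terms of $\Delta$. Then

$$r(3K)\ge\Lambda^{-1}K^{-1/2},\qquad r(K)\le\Lambda r(3K).$$

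Thus $K$ is $\Lambda$-regular once $K\ge\Lambda^8$. In that case (4) gives $(16\Lambda)^{-1}\le\omega(K)\sqrt K\le\Lambda^2$, so indices differing by at least $C\ln\Lambda$ have separated frequencies.

For these scales, inequality (6) implies $\sqrt{K_i}\le Cd^2\Lambda^8$. Discard the first $C\ln(d\Lambda)$ indices, so that the remaining scales are regular and exceed this bound. By Theorem 1, at most $d/2$ of the remaining indices can be pairwise $C\ln\Lambda$ apart. Hence $N(\eta)\le Cd\ln(2/\eta)$.

By Lemma 1, $\sum_jR_j^2\le2\sum_kr_k^2\le C$, so also $N(\eta)\le C\eta^{-2}$ for all $\eta>0$. With $\eta_0=(d\ln(3d))^{-1/2}$,

$$\sum_jR_j=\int_0^\infty N(\eta)\,d\eta\le Cd\int_0^{\eta_0}\ln\frac2\eta\,d\eta+\frac C{\eta_0}\le C\sqrt{d\ln(3d)}.$$

The terms with $2^j\le k<2^{j+1}$ contribute at most $R_j$ to the first sum in (7). By Lemma 1 and the Cauchy-Schwarz inequality, they contribute at most $CR_j$ to the second. The term $\|q^1-q^0\|$ is at most 2. ■

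A factor $\sqrt d$ is necessary in (7). To see this, we use a direct sum of rotations, as in the known Hilbert space examples. On $\mathbb C^m=\mathbb R^{2m}$, let $T$ multiply the $j$th coordinate by $i2^{-j}$, and take $\rho_k\equiv1$. The $j$th coordinate of $q^{k+1}-q^k$ has modulus

$$4^{-j}(1+4^{-j})^{-1-k/2}|z_j^0|.$$

Summing over $4^{j-1}\le k<4^j$ shows that the total variation is at least a fixed multiple of $\sum_j|z_j^0|$. This sum can equal $D\sqrt m$. With infinitely many coordinates and $z_j^0=1/j$, the total variation is infinite.

We now turn to the exponents $\alpha_m$. For $p>0$, differentiation gives

$$\max_{\kappa>0}\ \kappa^{m-1}\Big(p-\frac\kappa2\Big)=\frac{2^{m-1}(m-1)^{m-1}}{m^m}\,p^m,\tag{8}$$

with the maximum attained only at $\kappa=2p(m-1)/m$. Thus $p<\alpha_m$ exactly when this maximum is less than $1-p$. Substitution in (1) shows that $\alpha_m>\frac12$ and $\alpha_3=\frac34$. Comparing the maximum with the value at $\kappa=1$ shows that $\alpha_m<\frac34$ for $m\ge4$.

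**Theorem 3.** Let $m\ge3$, $d\le2m+1$ and $p<\alpha_m$. There is an integer $\nu$, depending only on $m,d,p,\Delta$, with the following property. For every proximal point sequence in $\mathbb R^d$ and every integer $N\ge\nu$, some $k\in[N,N^\nu]$ satisfies

$$r_k\le Dk^{-p}.$$

**Proof.** We may assume $p>\frac12$; also $p<\frac34$. Suppose the theorem is false. Then for every $\nu$ there are a normalized sequence and an integer $N=N_\nu\ge\nu$ such that $r_k>k^{-p}$ throughout $[N,N^\nu]$. Put $\Lambda=(\ln N)^2$.

We first pass to a limit in logarithmic coordinates. Fix $x\ge2$. For large $\nu$,

$$r(t)\ge(\Delta/t)^p\qquad\text{for }N^2\le t\le N^{x+1}.\tag{9}$$

Let $j^*=\lceil(x+1)\ln N/\ln\Lambda\rceil$, so that $j^*=o(\ln N)$. Suppose the first condition in (3) failed at all the scales $3^jN^x$ with $0\le j<j^*$. Then $r(3^{j^*}N^x)\le N^{-x-1}$, contradicting (9). The second condition in (3) holds at all these scales, by (9). So there is a $\Lambda$-regular scale $K=N^{x+o(1)}$.

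Define

$$S_\nu=\Big\{\Big(\frac{\ln K}{\ln N},\ \frac{\ln(1/\omega(K))}{\ln N}\Big)\ :\ K\ge N^2\text{ is }\Lambda\text{-regular}\Big\}.$$

By compactness for set convergence (Rockafellar and Wets 1998, Theorem 4.18), we may pass to a subsequence along which $S_\nu$ converges to a closed set $S\subset\mathbb R^2$. This means that each point of $S$ is a limit of points of $S_\nu$, and that all cluster points of such sequences belong to $S$. The limit has three properties:

(a) Each $(x,w)\in S$ satisfies $x/2\le w\le px$.

(b) For each $x\ge2$ there is $w$ with $(x,w)\in S$.

(c) Among any $m+1$ points of $S$ with distinct second coordinates, there are points $(x,w)$ and $(x',w')$ such that $(1-p)x\le px'-w'$.

Property (a) follows from (4) and (9). The same bounds, applied to the scales just found, give (b). For (c), the approximating scales eventually have separated frequencies, and $m+1>d/2$. Apply Theorem 1, use (9), and take logarithms along a subsequence on which the pair $i,j$ is fixed.

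By (a), the two points in (c) satisfy

$$x'\ge\frac{1-p}{p-1/2}\,x>x.\tag{10}$$

So at most $m$ values of $w$ occur over any sufficiently short interval of $x$, and finitely many occur over any bounded interval.

Next we follow each frequency until it is used for the last time. Choose $(x_0,w_0)\in S$ with $x_0=2$. Given $(x_n,w_n)\in S$, let

$$x_{n+1}=\max\{x:(x,w_n)\in S\}.$$

By (b) and local finiteness, some value $w_{n+1}$ occurs at a sequence of points $x$ decreasing strictly to $x_{n+1}$. Then $(x_{n+1},w_{n+1})\in S$ and $x_{n+2}>x_{n+1}$. Since $w_n$ determines $x_{n+1}$, the numbers $w_n$ are distinct. By (a), $x_{n+1}\le2w_n\le2px_n$, so the ratio $\kappa_n=x_{n+1}/x_n$ lies in $[1,2]$.

Write the maximum in (8) as $\gamma(1-p)$, where $0<\gamma<1$. Put

$$b_n^+=(1-p)x_{n+1},\qquad b_n^-=\gamma\kappa_n^{-m}b_n^+.$$

Then

$$px_n-w_n\le x_n(p-\kappa_n/2)\le b_n^-.$$

We claim that no number $s$ lies in $m+1$ of the intervals $(b_n^-,b_n^+)$. Suppose it lies in those with indices $n_0<\dots<n_m$. Apply (c) to the points

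$$(x_{n_0+1},w_{n_0}),\quad(x_{n_1},w_{n_1}),\quad\dots,\quad(x_{n_m},w_{n_m}).$$

The first of these has the least first coordinate, so by (10) it is not $(x',w')$. Hence

$$px'-w'<s<b_{n_0}^+\le(1-p)x,$$

contradicting (c). This proves the claim.

The intervals with $1\le n\le L$ all lie in $(\gamma2^{-m}b_0^+,\,b_L^+)$. Measure them with $ds/s$, and use $b_n^+/b_{n-1}^+=\kappa_n$. The claim gives

$$L\ln\frac1\gamma+m\ln\frac{b_L^+}{b_0^+}=\sum_{n=1}^L\ln\frac{b_n^+}{b_n^-}\le m\ln\frac{b_L^+}{b_0^+}+m\ln\frac{2^m}\gamma .$$

This is impossible for large $L$. ■

**Corollary 3.1.** If $m\ge3$ and $d\le2m+1$, every proximal point sequence in $\mathbb R^d$ satisfies $\liminf k^pr_k=0$ for all $p<\alpha_m$. In particular, if $r_k=k^{-p+o(1)}$, then $p\ge\alpha_m$.

**Proof.** Apply Theorem 3 with an exponent $p'\in(p,\alpha_m)$. ■

The favorable iterations come in long runs. If $r_k\le Dk^{-p'}$ and $0<p<p'$, monotonicity of the residual gives $r_l\le Dl^{-p}$ for all $k\le l\le k^{p'/p}$.

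## 5. Slowly Convergent Sequences

We now show that Theorem 3 is sharp. The examples use $m$ planes in turn, each carrying a succession of damped rotations. These planar motions need not satisfy the inequality of Lemma 2. One further coordinate, decreasing very slowly, makes up the deficit.

**Theorem 4.** Let $m\ge2$, $\rho\in(0,2)$ and $p<1$. Suppose that some $\kappa>1$ satisfies

$$\kappa^{m-1}(p-\kappa/2)>1-p,\qquad p\kappa^{m-1}>1.\tag{11}$$

Then there is a proximal point sequence in $\mathbb R^{2m+1}$, with $\rho_k\equiv\rho$, for which $(k+1)^pr_k$ is bounded above and below by positive constants. There is also one in $\mathbb R^3$ with $\limsup k^pr_k>0$.

**Proof.** In this proof, positive constants $c,C$ may depend on $m,\rho,p,\kappa$. Condition (11) implies $p>\kappa/2>\frac12$. Choose $\delta>0$ smaller than each of

$$2p-1,\qquad\frac{p-\kappa/2}{\kappa},\qquad\kappa^{m-1}(p-\kappa/2)-(1-p),\qquad p\kappa^{m-1}-1.$$

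For large integers $n$, put

$$K_n=\exp(\kappa^n),\qquad L_n=K_{n-m+1},\qquad\omega_n=K_{n+1}^{-1/2},\qquad H_n=\omega_n^{-1}K_n^{-p}=K_n^{-(p-\kappa/2)}.$$

Fix a smooth nondecreasing function $\phi$ that equals 0 on $(-\infty,1]$ and 1 on $[2,\infty)$. The $n$th *pulse* is the complex sequence $A_n(k)e^{i\omega_nk}$, where

$$A_n(t)=\frac{(t+K_n)^{-p}}{\omega_n}\Big(1-\frac{2\omega_n^2}\rho\Big)^t\,\phi\Big(\frac t{8L_n}\Big)\Big(1-\phi\Big(\frac t{K_{n+1}}\Big)\Big).$$

The amplitude $A_n$ is supported in $[8L_n,2K_{n+1}]$. The product rule gives

$$|A_n^{(j)}(t)|\le CH_nt^{-j},\qquad j=0,1,2.\tag{12}$$

Call $[4L_n,4K_{n+1})$ the $n$th *block*. Since $L_{n+m}=K_{n+1}$, the blocks with $n$ in one residue class modulo $m$ partition a half-line. For $k$ in the $n$th block, our choice of $\delta$ gives

$$\omega_n^2\le4/k,\qquad H_n\le Ck^{-\delta},\qquad H_{n+m}\le Ck^{-(1-p)-\delta},\qquad K_n^{-p}\le L_n^{-1-\delta}.\tag{13}$$

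For each residue class, sum its pulses to obtain one complex coordinate. Let $z^k\in\mathbb C^m\times\mathbb R$ consist of these $m$ coordinates and the real coordinate $k^{-\delta/3}$. Then $z^k\to0$. We verify the hypothesis of Lemma 2 for all $l>k$ with $k$ sufficiently large. Write

$$\vartheta=\min\{1,(l-k)/k\}.$$

The function $\Phi$ is a sum over the coordinates. Between indices $k$ and $l$, the real coordinate decreases by an amount comparable to $k^{-\delta/3}\vartheta$. Its step decreases by an amount comparable to $k^{-1-\delta/3}\vartheta$. For large $k$, its contribution to $\Phi$ is therefore at least $ck^{-1-2\delta/3}\vartheta^2$. It suffices to show that each complex coordinate $\xi$ contributes

$$\Phi_\xi(k,l)\ge-Ck^{-1-\delta}\vartheta^2.\tag{14}$$

Let $k$ lie in the $n$th block of this coordinate. Abbreviate $\omega=\omega_n$, $H=H_n$, $R_k=A_n(k)$ and $R_k'=R_{k+1}-R_k$. The step $s^k=\xi^k-\xi^{k+1}$ is

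$$s^k=(1-e^{i\omega})\xi^k-R_k'e^{i\omega(k+1)}.\tag{15}$$

By (12) and (13),

$$|s^k|\le(k+K_n)^{-p}+Ck^{-1-\delta},\qquad\langle s^k,\xi^k\rangle\ge-R_kR_k'\ge-Ck^{-1-\delta}.\tag{16}$$

*Case 1: $l+1\le8K_{n+1}$.* Only the $n$th pulse is involved. Put $\chi=|1-e^{i\omega(l-k)}|^2$. Then

$$|\xi^k-\xi^l|^2=(R_k-R_l)^2+\chi R_kR_l,\qquad\chi\le(4+\omega^2k^2)\vartheta^2\le8k\vartheta^2 .$$

Expanding the square gives

$$-2\Phi_\xi\le|\xi^{k+1}-\xi^{l+1}|^2-|\xi^k-\xi^l|^2+\frac2\rho|s^k-s^l|^2,$$

and (15) gives

$$|s^k-s^l|^2\le2\omega^2|\xi^k-\xi^l|^2+2\big[(R_k'-R_l')^2+\chi R_k'R_l'\big].$$

With $E_k=R_k'+(2/\rho)\omega^2R_k$, we obtain

$$\begin{aligned}-2\Phi_\xi\le{}&\chi\,(R_lE_k+R_kE_l)\\&+C\big[\,|R_k-R_l||R_k'-R_l'|+(R_k'-R_l')^2+\omega^2(R_k-R_l)^2+\chi|R_k'R_l'|\,\big].\end{aligned}$$

By (12),

$$|R_k-R_l|\le CH\vartheta,\qquad|R_k'-R_l'|\le CH\vartheta/k,\qquad|R_k'|,|R_l'|\le CH/k.$$

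The bracket is thus at most $CH^2\vartheta^2/k$, which is within the allowance in (14).

It remains to bound the first term. If $k\ge16L_n$, the increasing cutoff has reached 1. Then $R_{j+1}\le(1-2\omega^2/\rho)R_j$ for all $j\ge k$, so $E_k,E_l\le0$.

If $k<16L_n$, use $|E_k|,|E_l|\le CH/k$. The first term is then at most

$$C\big(H^2+(H\omega k)^2\big)\vartheta^2/k.$$

Here $H\omega k=K_n^{-p}k\le Ck^{-\delta}$ by (13). This proves (14) in Case 1.

*Case 2: $l+1>8K_{n+1}$.* Now $\vartheta=1$, and $l$ lies in a block of index at least $n+m$. Apply (13) and (16) in the two blocks, using $K_{n+m}^{-p}\le K_{n+1}^{-1-\delta}$. This gives

$$|s^k|\le Ck^{-p},\qquad|\xi^k|\le C,\qquad|s^l|\le Ck^{-1-\delta},\qquad|\xi^l|\le H_{n+m}\le Ck^{-(1-p)-\delta}.$$

Using also the second bound in (16) and $2p>1+\delta$, we find

$$-\Phi_\xi\le-\langle s^k,\xi^k\rangle-\langle s^l,\xi^l\rangle+|s^k||\xi^l|+|s^l||\xi^k|+\frac2\rho\big(|s^k|^2+|s^l|^2\big)\le Ck^{-1-\delta}.$$

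This completes the proof of (14). By Lemma 2, a tail of $\{z^k\}$ is a proximal point sequence.

By (16), its residual is $O(k^{-p})$. For $K_n\le k\le K_{n+1}$ and $n$ large, both cutoff factors in $A_n(k)$ equal 1, and $\omega_n^2k\le1$. Hence $\omega_nA_n(k)\ge ck^{-p}$. Since $p<1$, (15) gives $|s^k|\ge ck^{-p}$ in the coordinate carrying that pulse. Renumbering the tail proves the first assertion.

For the second, keep only the real coordinate and one complex coordinate. The same verification applies. ■

Fix $\rho\in(0,2)$. Let $p_d$ be the infimum of the numbers $p$ for which some proximal point sequence in $\mathbb R^d$ with $\rho_k\equiv\rho$ has $\liminf k^pr_k>0$. Appending a zero coordinate shows that $p_d$ is nonincreasing in $d$. We can now state the main result.

**Theorem 5.** For every $\rho\in(0,2)$:

(i) $p_{2m+1}=\alpha_m$ for all $m\ge4$. Every order $k^{-p}$ with $\alpha_m<p<1$ is attained in this dimension.

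(ii) As $d\to\infty$ through all integers,
$$p_d=\frac12+\frac{\ln(ed/2)+o(1)}d .$$

(iii) $p_d\ge\frac34$ for $d\le7$, while $p_5\le2^{-1/3}$ and $p_7\le2^{-2/5}$.

(iv) For every $p>\frac12$, some proximal point sequence in $\mathbb R^3$ with $\rho_k\equiv\rho$ has $\limsup k^pr_k=\infty$.

**Proof.** The lower bounds in (i) and (iii) are Corollary 3.1.

For (i), take $\kappa=2\alpha_m(m-1)/m$. By (1) and (8),

$$\kappa^{m-1}(\alpha_m-\kappa/2)=1-\alpha_m,\qquad\alpha_m\kappa^{m-1}=m(1-\alpha_m)>m/4\ge1.$$

Thus $\kappa>1$, and (11) holds for every $p\in(\alpha_m,1)$. Theorem 4 applies.

For (ii), rewrite (1) as

$$(2\alpha_m)^m=2m(1-\alpha_m)\Big(\frac m{m-1}\Big)^{m-1}.$$

The right side is at most $em$, so $\alpha_m\to\frac12$. The right side is then $(1+o(1))em$, which gives

$$\alpha_m=\frac12+\frac{\ln(em)+o(1)}{2m}.$$

Now use (i), together with $\alpha_m\le p_{2m}\le\alpha_{m-1}$ for $m\ge5$.

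For (iii), take $m=2$ or $3$ and $\kappa=2^{1/(2m-1)}$. Then $\kappa^{1-m}=\kappa^m/2$, so (11) holds whenever $\kappa^{1-m}<p<1$.

For (iv), choose $m\ge4$ and $p'<1$ with $\alpha_m<p'<p$. Apply the second assertion of Theorem 4 to $p'$. ■

## 6. Decomposition: Splitting and Alternating Direction Methods

Let $A$ and $B$ be maximal monotone on $\mathbb R^d$, and let $\lambda>0$. With exact resolvents, *generalized Douglas-Rachford splitting* is

$$u^k=J_{\lambda B}(z^k),\qquad v^k=J_{\lambda A}(2u^k-z^k),\qquad z^{k+1}=z^k+\rho_k(v^k-u^k).$$

Eckstein and Bertsekas (1989, Theorems 4–6) construct a maximal monotone operator $S_{\lambda,A,B}$ whose resolvent is

$$J_{\lambda A}\circ(2J_{\lambda B}-I)+I-J_{\lambda B}.$$

Its zeroes are the points $u+\lambda b$ with $b\in Bu$ and $-b\in Au$. This splitting operator acts on the same space as $A$ and $B$, so our results transfer with no loss of dimension.

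**Theorem 6.** Suppose $A+B$ has a zero and $\Delta\le\rho_k\le2-\Delta$. Then Theorems 2 and 3 hold for generalized Douglas-Rachford splitting, with

$$q^k=u^k-v^k,\qquad D=\operatorname{dist}(z^0,\operatorname{zer}S_{\lambda,A,B}).$$

For each constant relaxation factor and each $\lambda>0$, the critical exponent over all such pairs $A,B$ on $\mathbb R^d$ is $p_d$.

**Proof.** The iterates form a proximal point sequence for $S_{\lambda,A,B}$, with the stated residual vectors. Conversely, $A=0$ and $B=\lambda^{-1}T$ give $S_{\lambda,A,B}=T$, so every proximal point sequence arises in this way. ■

We conclude with the convex program

$$\text{minimize}\quad f(x)+g(Mx),\tag{P}$$

where $f$ and $g$ are closed proper convex, and $M$ has $d$ rows and full column rank. A *Kuhn-Tucker pair* $(x^*,y^*)$ satisfies $-M^{\mathsf T}y^*\in\partial f(x^*)$ and $y^*\in\partial g(Mx^*)$. The *generalized alternating direction method of multipliers* is

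$$\begin{aligned}
x^{k+1}&=\arg\min_x\big\{f(x)+\langle y^k,Mx\rangle+\tfrac\lambda2\|Mx-w^k\|^2\big\},\\
w^{k+1}&=\arg\min_w\big\{g(w)-\langle y^k,w\rangle+\tfrac\lambda2\|\rho_kMx^{k+1}+(1-\rho_k)w^k-w\|^2\big\},\\
y^{k+1}&=y^k+\lambda\big(\rho_kMx^{k+1}+(1-\rho_k)w^k-w^{k+1}\big).
\end{aligned}$$

Each iteration produces $y^{k+1}\in\partial g(w^{k+1})$. By discarding one iteration, we may therefore assume $y^0\in\partial g(w^0)$.

To obtain slow examples within convex programming, we combine the convex representation of Fitzpatrick (1988) with the exchange of coordinates underlying Spingarn's (1983) partial inverse.

**Theorem 7.** (i) Suppose (P) has a Kuhn-Tucker pair and $\Delta\le\rho_k\le2-\Delta$. Then Theorems 2 and 3 hold with $q^k=\lambda(w^k-Mx^{k+1})$ and

$$D\le\|y^0-y^*+\lambda(w^0-Mx^*)\|.$$

(ii) Let $m\ge4$, $\alpha_m<p<1$ and $\rho\in(0,2)$. There are a program (P) with $d=4m+2$ that has a Kuhn-Tucker pair, and a starting point, such that for $\lambda=1$ and $\rho_k\equiv\rho$ the residual $\|w^k-Mx^{k+1}\|$ is of exact order $k^{-p}$.

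Consequently, for constant $\rho$, the critical exponent over programs (P) with $d$ rows and a Kuhn-Tucker pair is $\frac12+\Theta(\ln d/d)$.

**Proof.** Take $A=\partial[f^*\circ(-M^{\mathsf T})]$ and $B=\partial g^*$. The sequence $y^k+\lambda w^k$ obeys generalized Douglas-Rachford splitting for these operators, with the stated $q^k$ (Eckstein and Bertsekas 1989, proof of Theorem 8). The point $y^*+\lambda Mx^*$ is a zero of the splitting operator. Thus (i) follows from Theorem 6.

For (ii), let $T$ and $\{z^k\}$ be the example of Theorem 5(i) on $\mathbb R^{2m+1}$, so that $(0,0)\in T$. Put $f=0$, $Mx=(x,0)$, and

$$g(a,b)=\sup_{(a',b')\in T}\big\{\langle a,b'\rangle+\langle a',b\rangle-\langle a',b'\rangle\big\}.$$

For $(a,b)\in T$, monotonicity shows that the supremum is attained at $(a,b)$ itself. Hence $g$ is closed proper convex, and $(b,a)\in\partial g(a,b)$. In particular, $x^*=0$, $y^*=0$ is a Kuhn-Tucker pair.

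Write $z^k=a^k+b^k$ with $(a^k,b^k)\in T$. We show by induction that the method generates

$$w^k=(a^k,b^k),\qquad y^k=(b^k,a^k),$$

if it starts at this pair for $k=0$. The first minimization gives $x^{k+1}=a^k-b^k$, so $w^k-Mx^{k+1}=(b^k,b^k)$. Therefore

$$y^{k+1}+w^{k+1}=y^k+w^k-\rho(b^k,b^k)=(z^{k+1},z^{k+1}).$$

This vector has only one representation $w+y$ with $y\in\partial g(w)$, which completes the induction. The residual is thus $\sqrt2\,\|b^k\|$, and $\|b^k\|$ is the residual of $\{z^k\}$. This proves (ii).

Other values of $d$ are obtained by appending zero rows to $M$ and letting $g$ ignore the new coordinates. The last assertion then follows from the expansion of $\alpha_m$. ■

Our results leave open the exact value of $p_d$ for even $d$ and for small $d$, and whether the endpoint order $k^{-\alpha_m}$ is attained. We also do not know whether the logarithm in (7) can be removed.

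## References

BAUSCHKE, H. H., TUNG, T. T. (2026), "Cesàro Means of Firmly Nonexpansive Iterates Need Not Converge Strongly". arXiv:2605.25491.

BORWEIN, J. M., LI, G., TAM, M. K. (2017), "Convergence Rate Analysis for Averaged Fixed Point Iterations in Common Fixed Point Problems". *SIAM Journal on Optimization* **27**:1-33.

BRÉZIS, H., LIONS, P.-L. (1978), "Produits Infinis de Résolvantes". *Israel Journal of Mathematics* **29**:329-345.

DAFERMOS, C. M., SLEMROD, M. (1973), "Asymptotic Behavior of Nonlinear Contraction Semigroups". *Journal of Functional Analysis* **13**:97-106.

DANIILIDIS, A., DAVID, G., DURAND-CARTAGENA, E., LEMENANT, A. (2015), "Rectifiability of Self-Contracted Curves in the Euclidean Space and Applications". *Journal of Geometric Analysis* **25**:1211-1239.

DAVIS, D., YIN, W. (2016), "Convergence Rate Analysis of Several Splitting Schemes". In *Splitting Methods in Communication, Imaging, Science, and Engineering* (Cham: Springer). arXiv:1406.4834.

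DING, L., LU, H., YANG, J. (2026), "On the Local Linear Convergence of Operator Splitting Methods for Conic Programming". arXiv:2608.16054.

ECKSTEIN, J., BERTSEKAS, D. P. (1989), *On the Douglas-Rachford Splitting Method and the Proximal Point Algorithm for Maximal Monotone Operators*. Report LIDS-P-1919, MIT. Published in *Mathematical Programming* **55** (1992):293-318.

FITZPATRICK, S. (1988), "Representing Monotone Operators by Convex Functions". *Proceedings of the Centre for Mathematical Analysis, Australian National University* **20**:59-65.

GABAY, D. (1983), "Applications of the Method of Multipliers to Variational Inequalities". In M. FORTIN, R. GLOWINSKI, editors, *Augmented Lagrangian Methods* (Amsterdam: North-Holland).

GENEL, A., LINDENSTRAUSS, J. (1975), "An Example Concerning Fixed Points". *Israel Journal of Mathematics* **22**:81-86.

GU, G., YANG, J. (2020), "Tight Sublinear Convergence Rate of the Proximal Point Algorithm for Maximal Monotone Inclusion Problems". *SIAM Journal on Optimization* **30**:1905-1921.

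LIONS, P.-L., MERCIER, B. (1979), "Splitting Algorithms for the Sum of Two Nonlinear Operators". *SIAM Journal on Numerical Analysis* **16**:964-979.

MANSELLI, P., PUCCI, C. (1991), "Maximum Length of Steepest Descent Curves for Quasi-Convex Functions". *Geometriae Dedicata* **38**:211-227.

MINTY, G. J. (1962), "Monotone (Nonlinear) Operators in Hilbert Space". *Duke Mathematical Journal* **29**:341-346.

ROCKAFELLAR, R. T. (1976), "Monotone Operators and the Proximal Point Algorithm". *SIAM Journal on Control and Optimization* **14**:877-898.

ROCKAFELLAR, R. T., WETS, R. J.-B. (1998), *Variational Analysis* (Berlin: Springer).

RYU, E. K., TAYLOR, A. B., BERGELING, C., GISELSSON, P. (2020), "Operator Splitting Performance Estimation: Tight Contraction Factors and Optimal Parameter Selection". *SIAM Journal on Optimization* **30**:2251-2271.

SPINGARN, J. E. (1983), "Partial Inverse of a Monotone Operator". *Applied Mathematics and Optimization* **10**:247-265.
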